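# Finite Sample Guarantees for Fuser Classes Closed Under Repeated Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a fuser is again an estimator, and it can be fused with other estimators. We ask how many examples are needed when this is repeated without limit. We fix finitely many monotone, shift-equivariant fusion rules, including the average, and apply all their compositions, of any size and depth, to $N$ estimators. At a fixed precision, the answer depends on how the rules behave where the estimators agree. If the rules are strictly increasing, and twice continuously differentiable at those points, then $\ln N(\ln\ln N)^{O(1)}$ examples suffice. This is nearly the cost of selecting a single estimator. If one rule has a kink there, then $e^{\Theta(N)}$ examples are necessary and sufficient. In the first case the estimators and the fuser may be trained on the same sample, and the guarantee is governed by the sum of the cover sizes of the estimator classes. In that case we also approximate all compositions by polynomials of bounded degree, so that training reduces to constrained least squares.

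**Index terms—** Function estimation, isolation property, composition of means, sample size estimation

## 1 Introduction

Rao [14] proposed combining function estimators by a fuser class that has a small cover size and the *isolation property*, which means that it contains the coordinate projections [15]. He also pointed out that estimators devised later can be added to the fused system. In a system that grows in this way, some of the estimators being fused will themselves be fused estimators. The relevant fuser class is then one with the isolation property that is also closed under composition, called a clone in algebra. We ask when such a class can remain small. Informally, we show that smooth means can be composed without limit at almost no statistical cost, whereas an arbitrarily slight kink makes the cost exponential.

One case is classical. A convex combination of convex combinations is a convex combination, and the same holds for any single quasi-arithmetic mean [9]. There is no such collapse once two different means are used, for example the linear and logarithmic opinion pools [6]. The number of parameters then grows without bound.

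We use the formulation of [14]. A function $f:\mathbb R^d\to[0,1]$ is to be estimated from $(X_1,f(X_1)),\dots,(X_l,f(X_l))$, where the $X_j$ are iid with unknown distribution $P_X$. The expected and empirical errors of an estimator $g$ are

$$I(g)=\int (f-g)^2\,dP_X,\qquad \hat I(g)=\frac1l\sum_{j=1}^l (f(X_j)-g(X_j))^2 .$$

The individual estimators come from classes $\mathcal F_1,\dots,\mathcal F_N$ of functions into $[0,1]$. The cover size $\mathcal N(\eta,\mathcal F)$ is the supremum, over distributions $P$, of the number of $L_1(P)$ balls of radius $\eta$ needed to cover $\mathcal F$. The usual measurability conditions are assumed.

The closest earlier results are of two kinds. The first concerns one fixed rule applied to $k$ function classes. Attias and Kontorovich [2] bound the fat-shattering dimension for rules that commute with shifts, and Foster and Rakhlin [5] bound the Rademacher average for rules that are Lipschitz in the maximum norm. Both lead to sample sizes roughly proportional to $k$. Here $k$ is unbounded, and the composition is also chosen from the data.

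The second kind concerns deep networks. For rows of unit $\ell_1$ norm, Golowich, Rakhlin and Shamir [7] obtain sample sizes proportional to the depth plus $\ln N$; see also [12]. The depth dependence can be removed for odd activations [13], or under other norm conditions [7, 17]. These arguments peel off scalar contractions. A nonlinear mean such as $\ln((e^a+e^b)/2)$, when written with scalar activations, loses a constant factor at each level. We know of no earlier bound for compositions of such means that is both independent of the depth and subpolynomial in $N$.

Our proofs use several known ideas. Exponential test functions and power series expansions are used for quadratic backward stochastic equations [8, 10], of which a tree of means is a discrete version. We also use Stein's integration by parts [18], information bounds on selection bias [16, 1], and comparison with plane waves [4, 20]. The main new step is Lemma 3.3. It shows that if a vector martingale has a terminal value of low complexity, then so does every weighted sum of products of its increments, however many steps there are.

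The paper is organized as follows. Section 2 states the results. Sections 3 and 4 treat smooth and kinked rules. Section 5 reduces the smooth case to a vector space fuser. The known results that we use are stated in the Appendix.

## 2 Repeated Fusion Versus Selection

**Definition 2.1** A *rule* is a function $\varphi:\mathbb R^k\to\mathbb R$ that is nondecreasing in each variable and satisfies $\varphi(0)=0$ and $\varphi(y+t\mathbf 1)=\varphi(y)+t$. For a finite set $\Phi$ of rules, $\langle\Phi\rangle_N$ is the uniform closure on $[0,1]^N$ of the functions obtained from the projections $y_1,\dots,y_N$ by repeatedly applying rules of $\Phi$.

We represent a composition by a finite *tree*, with rules at its internal nodes and inputs at its leaves. Every member of $\langle\Phi\rangle_N$ lies between the minimum and the maximum of its inputs, and is 1-Lipschitz in the maximum norm. In particular, these classes are closed under composition. They contain all convex combinations if $\Phi$ contains the average $(y_1+y_2)/2$.

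**Definition 2.2** A rule is *strictly increasing* if on each bounded set its difference quotients in each variable have a positive lower bound. It is *smooth* if it is strictly increasing and is $C^2$ in a neighborhood of the origin. It is *kinked* if the limit $\varphi_0(z)=\lim_{t\downarrow0}\varphi(tz)/t$ exists for all $z$ and is not a linear function.

A strictly increasing rule that is $C^2$ or piecewise linear is therefore either smooth or kinked. A smooth rule may have corners away from the diagonal.

The exponential means $s^{-1}\ln((e^{sy_1}+e^{sy_2})/2)$ are smooth. So are the M-estimators $m$ defined by $\sum_i\rho(y_i-m)=0$, where $\rho\in C^2$, $\rho(0)=0$ and $\rho'>0$. The median and the trimmed means are kinked, as is $(1-\alpha)(y_1+y_2)/2+\alpha\max(y_1,y_2)$ for every $\alpha\in(0,1]$.

**Definition 2.3** The *sample size* $l_\Phi(N,\epsilon)$ is the least $l$ for which some procedure has the following property. For all given $f_1,\dots,f_N:\mathbb R^d\to[0,1]$ and all unknown $f$ and $P_X$, it returns from $l$ examples an estimate $g$ such that, with probability at least $3/4$,

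$$I(g)\le\inf_{h\in\langle\Phi\rangle_N}I(h(f_1,\dots,f_N))+\epsilon .$$

**Theorem 2.1** *Let $\Phi$ be a finite set of rules containing the average, and fix $0<\epsilon<1/256$.*

*(i) If all rules of $\Phi$ are smooth, there is $A=A(\Phi,\epsilon)$ such that for all large $N$*

$$\tfrac12\lfloor\log_2N\rfloor\le l_\Phi(N,\epsilon)\le \ln N\,(\ln\ln N)^A .$$

*(ii) If some rule of $\Phi$ is kinked, then $l_\Phi(N,\epsilon)=e^{\Theta(N)}$.*

The lower bound in (i) already holds for competing with the best single estimator.

Estimators computed from the sample vary with it, so a cover of the fuser class alone does not control them. We therefore take a supremum over the estimators as well. Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_N$, and let $\Phi(\mathcal F)$ consist of all $h(g_1,\dots,g_n)$ with $n\ge1$, $h\in\langle\Phi\rangle_n$ and $g_i\in\mathcal F$.

**Theorem 2.2** *For every finite set $\Phi$ of smooth rules and every $\epsilon>0$ there is $A\ge3$ with the following property. If $l\ge A$ and*

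$$\mathcal N(\eta,\mathcal F_1)+\dots+\mathcal N(\eta,\mathcal F_N)\le e^{\eta l},\qquad \eta=(\ln l)^{-A},\tag{2.1}$$

*then for all $f$ and $P_X$*

$$P\Big[\sup_{g\in\Phi(\mathcal F)}|I(g)-\hat I(g)|>\epsilon/2\Big]\le 2e^{-l\epsilon^2/8}.$$

Suppose that $\hat f_i$ minimizes the empirical error over $\mathcal F_i$, and that the fuser minimizes it over $\langle\Phi\rangle_N$ on the same sample. Outside the exceptional event, the fused system is within $\epsilon$ of the best composition of the $\hat f_i$. By the isolation property, it is also within $\epsilon$ of the best member of $\mathcal F$.

For classes contained in vector spaces of dimension at most $s$, we have $\ln\mathcal N(\eta,\mathcal F_i)=O(s\ln(2/\eta))$ [14, Lemma 6.2]. Then $H(\ln H)^{O(1)}$ examples suffice at fixed precision, where $H=s+\ln N$. No term proportional to $Ns$ appears.

For estimators with values $z\in[a,1]$, where $0<a<1$, the substitution $y=1+\ln z/\ln(1/a)$ turns power means into exponential means or the average. It is bi-Lipschitz, and Theorem 2.2 is proved by bounding Rademacher averages. By the contraction principle, our upper bounds thus apply to all trees of weighted arithmetic, geometric and harmonic pools of such estimators.

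## 3 Smooth Rules

We first replace every tree by a fixed combination of its first few Taylor terms. We then bound the complexity of these terms by following a random path through the tree. The positive constants $c,C$ may change from line to line, but never depend on the tree, $N$ or $l$. We write $\operatorname{osc}y=\max_i y_i-\min_i y_i$.

An *analytic rule* will mean a shift-equivariant function that vanishes at $0$, is holomorphic near $[0,1]^k$, and is real with positive partial derivatives on that cube.

**Lemma 3.1** *For every $\epsilon>0$, the members of a finite set of smooth rules can be replaced by analytic rules so that every tree changes by at most $\epsilon$ on $[0,1]^N$.*

**Proof:** Let $w=\nabla\varphi(0)$, and let $\varphi_s$ be the convolution of $\varphi$ with a centered Gaussian of variance $s^2$. Put

$$\tilde\varphi(y)=\varphi_s(y)-\varphi_s(0)-(\nabla\varphi_s(0)-w)\cdot y .$$

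This function is entire and shift-equivariant. For small $s$, its partial derivatives on the cube are at least some $c$ independent of $s$. The difference $\tilde\varphi-\varphi$ vanishes with its gradient at $0$. As $s\to0$, it tends to zero uniformly on the cube and in $C^2$ near $0$. Given $\eta>0$, we can therefore arrange, using equivariance, that

$$|\tilde\varphi(y)-\varphi(y)|\le\eta(\operatorname{osc}y)^2\qquad\text{on }[0,1]^k.$$

Almost everywhere on a bounded set, $\nabla\varphi(y)$ is a probability vector with entries at least $c$, and it is within $C\operatorname{osc}y$ of $w$. Integrating along segments and taking limits gives

$$\varphi(y+z)-\varphi(y)=\pi\cdot z,\tag{3.1}$$

where $\pi$ is a probability vector with $\pi_i\ge c$ and $|\pi-w|\le C(\operatorname{osc}y+\operatorname{osc}z)$.

Let $y\in[0,1]^k$, $\rho=\operatorname{osc}y$ and $m=\tilde\varphi(y)$, and suppose that $\operatorname{osc}z\le\rho$. Then $\pi\cdot y-m\ge-C\rho^2$ and $\max_i y_i-m\ge c\rho$. Since $e^t\ge1+t+t_+^2/2$, a large $\lambda$ independent of $\eta$ gives

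$$\sum_i\pi_ie^{\lambda(y_i-m)}\ge1-C\lambda\rho^2+c\lambda^2\rho^2\ge1+\rho^2.\tag{3.2}$$

Put $b(t)=\eta(e^\lambda-e^{\lambda t})$, with $\eta\lambda e^\lambda\le1$. Applying (3.1) and (3.2) to $z_i=\pm b(y_i)$ yields

$$\varphi(y+b(y))\le m+b(m),\qquad \varphi(y-b(y))\ge m-b(m).$$

By monotonicity and induction from the leaves, a node with new value $m$ has original value within $b(m)$ of $m$. Finally, take $\eta e^\lambda\le\epsilon$. $\square$

For a tree $h$ of analytic rules, let $h^{(n)}$ be the homogeneous part of degree $n$ of its Taylor series at $0$.

**Lemma 3.2** *For a finite set of analytic rules there are $C$ and $\gamma<1$ with the following property. For every $D$ there are real numbers $\beta_1,\dots,\beta_D$ with $|\beta_n|\le C2^n$ such that every tree satisfies*

$$\Big|h(y)-\sum_{n=1}^D\beta_nh^{(n)}(y)\Big|\le C\gamma^D\qquad\text{on }[0,1]^N .$$

**Proof:** Let $y\in[0,1]^k$ and $\pi=\nabla\varphi(y)$, and let $z\in\mathbb C^k$ have $|z_i|\le r$, with $r$ small. Put $\bar z=\pi\cdot z$ and $V=\sum_i\pi_i|z_i-\bar z|^2$. Equivariance and Taylor's theorem give $|\varphi(y+z)-\varphi(y)-\bar z|\le CV$. Also $|\bar z|^2\le r^2-V$. Hence, for a sufficiently small fixed $r\le1$,

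$$|\varphi(y+z)-\varphi(y)|\le r-\frac V{2r}+CV\le r.\tag{3.3}$$

By induction, complex perturbations of size at most $r$ at the leaves move every node by at most $r$. Thus $F(s)=h(sy)$ is holomorphic and bounded by 2 on the $r$-neighborhood $U$ of $[0,1]$.

Let $\chi$ map the unit disc conformally onto $U$, with $\chi(0)=0$ and $\chi(\gamma)=1$ for some $\gamma\in(0,1)$. Truncate the Taylor series of $F\circ\chi$ after degree $D$ and evaluate it at $\gamma$. By Cauchy's estimate the error is at most $2\gamma^{D+1}/(1-\gamma)$. The truncated value is $\sum_{n\le D}\beta_nh^{(n)}(y)$, where $\beta_n$ is the corresponding truncated value of $\chi^n$. So $|\beta_n|\le2^n/(1-\gamma)$, and we take real parts. $\square$

We now consider a sequence of problems with $l\to\infty$. A quantity is *negligible* if it is $O((\ln l)^{-A})$ for every $A$. The letter $\nu$ denotes a negligible quantity that may change from line to line. Positive powers of $\nu$, and its products with powers of $\ln l$, are again negligible.

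Vectors in $\mathbb R^l$ are multiplied coordinatewise, $\|\cdot\|$ is the Euclidean or operator norm, and $G$ is a standard Gaussian vector. For a random vector $Z$ with finitely many values, let $W(Z)$ be the supremum of $E\langle G,Z\rangle$ over all couplings of $G$ and $Z$. This is a seminorm, and $W(Z)\le(lE\|Z\|^2)^{1/2}$.

**Definition 3.1** The vector $Z$ is *simple* if $W(Z)\le\nu l$ and its coordinates satisfy $(E|Z(j)|^q)^{1/q}\le Cq^C$ for all $q\ge1$.

Fixed linear combinations of simple vectors are simple.

Consider a filtration of a finite probability space in which each atom at time $t$ splits at time $t+1$ into parts of conditional probability at least $c$. Let $M_0,\dots,M_T$ be a martingale in $\mathbb R^l$. The value $M_0$ may be random, and $T$ is unrestricted. A *step sequence* of $M$ is a sequence $(u_t)_{t<T}$ in which $u_t$ is known at time $t$ and equals the value of $M_{t+1}-M_t$ on one of these parts. We call it simple if $M_T$ is simple.

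**Lemma 3.3** *Let $(u_t)$ and $(v_t)$ be simple step sequences in the same filtration, and let $a_t$ be any random scalars on that space with $|a_t|\le1$. Then $Z=\sum_ta_tu_tv_t$ is simple.*

**Proof:** Let $M$ and $M'$ be the two martingales. The conditional variance of $M_{t+1}(j)$ is at least $cu_t(j)^2$. By Lemma A.2, $\sum_tu_t(j)^2$ and $\sum_tv_t(j)^2$ satisfy the moment condition of Definition 3.1, and hence so does $Z(j)$. With $e_t=\|u_t\|^2+\|v_t\|^2$, we also get $E(\sum_te_t)^2=O(l^2)$. It remains to bound $W(Z)$.

*Step 1: the steps are nearly fixed by matrices with short rows.* Let $\bar M$ be $M_T$ with each coordinate clipped to $[-B,B]$. The moment condition with $q=\ln l$ shows that some $B=(\ln l)^{O(1)}$ gives $E\|M_T-\bar M\|^2\le B^2$. Hence $W(\bar M)\le\nu_0l$ for a positive negligible $\nu_0$. Choose $B$ and $\nu_0$ to serve for $M'$ too, and put

$$\tau=\nu_0^{-1/2},\qquad\delta=(B/\tau)^{1/2}.$$

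Both $1/\tau$ and $\delta$ are negligible.

Take the function $\kappa$ of Lemma A.1 for $\bar M$. Replace it by its convex envelope on the convex hull $K\subseteq[-B,B]^l$ of the values of $\bar M$. This does not increase either term in that lemma. Define

$$\Gamma(y)=\max_{z\in K}\big\{\langle y,z\rangle-\tfrac12\|z\|^2-\tau\kappa(z)\big\},\qquad \Psi(m)=\tfrac12\|m\|^2-E\,\Gamma(m+\tau G).$$

The function $\Gamma$ is convex, and its gradient is 1-Lipschitz with values in $K$. Its Hessian $J$ exists almost everywhere and satisfies $0\preceq J\preceq \mathrm{Id}$; put $J=0$ elsewhere. Thus $\Psi$ is smooth and convex, with Hessian $\mathrm{Id}-EJ(m+\tau G)$.

Taking $z=\bar M$ in the maximum gives

$$\Psi(M_T)\le\tfrac12\|M_T-\bar M\|^2+\tau\kappa(\bar M).$$

Since $\langle m,z\rangle-\frac12\|z\|^2\le\frac12\|m\|^2$, we also have, for every $m$,

$$\Psi(m)\ge-\tau E\max_{z\in K}\{\langle G,z\rangle-\kappa(z)\}.$$

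Therefore $E\Psi(M_T)-E\Psi(M_0)\le B^2/2+\tau W(\bar M)\le\nu l$.

Expand each difference $\Psi(M_{t+1})-\Psi(M_t)$ by Taylor's formula with integral remainder. The linear terms have mean zero, and the remainders are nonnegative. The step $u_t$ occurs with conditional probability at least $c$. So, with $\theta$ of density $2(1-\theta)$ on $[0,1]$, and with $\theta$ and $G$ independent of each other and of the martingale,

$$E\sum_t\big\langle u_t,\big(\mathrm{Id}-J(M_t+\theta u_t+\tau G)\big)u_t\big\rangle\le\nu l.\tag{3.4}$$

Gaussian integration by parts gives, for all $m$ and $j$,

$$EJ_{jj}(m+\tau G)=\tau^{-1}E[G_j\,\partial_j\Gamma(m+\tau G)]\le B/\tau=\delta^2.$$

Obtain $Q(y)$ from $J(y)$ by setting to zero each row $j$ with $J_{jj}(y)>\delta$. At $y=m+\tau G$, any given row is removed with probability at most $\delta$. Since $J^2\preceq J$,

$$\|Q\|\le1,\quad\text{and every row of }Q\text{ has squared length at most }\delta.\tag{3.5}$$

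Using $(\mathrm{Id}-J)^2\preceq\mathrm{Id}-J$ and (3.4), we obtain

$$E\sum_t\|u_t-Q(M_t+\theta u_t+\tau G)u_t\|^2\le\delta E\sum_t\|u_t\|^2+\nu l\le\nu l.\tag{3.6}$$

Define $Q'$ in the same way for $M'$ and $(v_t)$.

*Step 2: the matrices can be chosen to carry little information.* We first reduce the number of times. Using independent uniform variables, select time $t$ with probability $p_t=\min(1,le_t)$. Put

$$\hat Z=\sum_{t\text{ selected}}a_tu_tv_t/p_t,\qquad S=\sum_{t\text{ selected}}e_t/p_t .$$

Conditionally on the original sample point, these have means $Z$ and $\sum_te_t$. Their total variances are at most $\sum_{0<p_t<1}e_t^2/p_t\le\sum_te_t/l$. Hence

$$E\|Z-\hat Z\|^2=O(1),\qquad E\|\hat Z\|^2=O(l),\qquad ES^2=O(l^2).$$

Choose $n=2^L$ in $[l^3,2l^3)$. The expected number of selected times is $O(l^2)$, so the event $\mathcal B$ that more than $n$ are selected has probability $O(1/l)$. Let $t_1,\dots,t_n$ be the first $n$ selected times. If there are fewer, complete the list with $T$, and put $u_T=v_T=0$ and $p_T=1$. These are stopping times once the uniform variables are included in the filtration.

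Put $m_i=M_{t_i}+\theta u_{t_i}$. For each dyadic interval $\Delta\subseteq\{1,\dots,n\}$, let $b_\Delta$ be the value of $m$ at the left end of $\Delta$ minus its value at the left end of the parent of $\Delta$. For the whole interval, put $b_\Delta=m_1$. Then $m_i=\sum_{\Delta\ni i}b_\Delta$.

On each level below the top, the nonzero $b_\Delta$ are increments of $m$ over disjoint ranges of indices. Optional stopping and orthogonality of martingale increments give

$$E\sum_\Delta\|b_\Delta\|^2\le C(L+1)\Big(E\|M_T\|^2+E\sum_t\|u_t\|^2\Big)=O(Ll).$$

Take independent standard Gaussian vectors $G_\Delta$, and put

$$O_\Delta=b_\Delta+\frac{\tau}{\sqrt{L+1}}G_\Delta,\qquad Q_i=Q\Big(\sum_{\Delta\ni i}O_\Delta\Big).$$

Construct $O'_\Delta$ and $Q'_i$ likewise, with fresh noise. For each $i$, the argument of $Q$ is $m_i$ plus independent noise distributed as $\tau G$. So (3.6) gives $ER\le\nu l$, where

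$$R=\sum_{i\le n}\big(\|u_{t_i}-Q_iu_{t_i}\|^2+\|v_{t_i}-Q_i'v_{t_i}\|^2\big)/p_{t_i}.$$

Now let $\xi$ be a standard Gaussian vector coupled with $Z$ in any way. Extend the coupling to the original space, and take all the auxiliary variables above independent of that space and of $\xi$. Lemma A.3 provides a standard Gaussian $\xi'$, independent of the whole array $(O,O')$, with

$$E\|\xi-\xi'\|^2=O(L^2l/\tau^2)\le\nu l.$$

In particular, $\xi'$ is independent of all the matrices $Q_i,Q'_i$. By the Cauchy–Schwarz inequality,

$$E\langle\xi,Z\rangle\le E\langle\xi',\hat Z\rangle+\nu l.$$

*Step 3: bounding the decoupled sum.* Let

$$\Lambda=\max_{i\le n}\|Q_i^{\mathsf T}\operatorname{diag}(\xi')Q_i'\|.$$

Each matrix here has the form $\sum_j\xi'_jq_jq_j'^{\mathsf T}$, where $q_j^{\mathsf T}$ and $q_j'^{\mathsf T}$ are the rows of $Q_i$ and $Q'_i$. By (3.5), both variance matrices in Lemma A.4 have norm at most $\delta$. Conditioning on $(O,O')$ and taking a union bound gives $E\Lambda^2=O(\delta\ln l)$.

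Outside $\mathcal B$, replace $u_{t_i}$ and $v_{t_i}$ in $\langle\xi',\hat Z\rangle$ by $Q_iu_{t_i}$ and $Q'_iv_{t_i}$. Bounding the errors by the Cauchy–Schwarz inequality gives

$$|\langle\xi',\hat Z\rangle|\le\Lambda S+\|\xi'\|_\infty\sqrt{RS}.$$

The expectation of the right side is at most

$$(E\Lambda^2\,ES^2)^{1/2}+(ER)^{1/2}(E\|\xi'\|_\infty^4\,ES^2)^{1/4}\le\nu l.$$

The event $\mathcal B$ contributes at most $(E\|\hat Z\|^2)^{1/2}(P[\mathcal B]\,E\|\xi'\|^4)^{1/4}=O(l^{3/4})$. None of these bounds depends on the coupling, so $W(Z)\le\nu l$. $\square$

The lemma extends to products of any fixed number of factors, at least two. To see this, adjoin independent signs $s_t$, revealed at time $t+1$; this only halves $c$. The martingale with increments $s_tu_tv_t$ has a simple terminal value by the lemma. Thus $(u_tv_t)$ is itself a simple step sequence, and we proceed by induction.

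**Proof of Theorem 2.2:** Let $\sigma$ be uniform on $\{-1,1\}^l$, and identify functions with their vectors of values on a sample. By Lemma A.5 it suffices to prove, for every sample, that

$$\frac1lE\sup_{g\in\Phi(\mathcal F)}\langle\sigma,g\rangle\le\epsilon/16.\tag{3.7}$$

Suppose that no $A$ works, and take a counterexample for each integer $A\ge3$. Along this sequence $l\to\infty$, and the number $\eta$ in (2.1) is negligible.

The supremum in (3.7) may be taken over trees. By Lemmas 3.1 and 3.2, at a cost of $\epsilon/32$ we may use analytic rules and replace each tree by $\sum_{n\le D}\beta_nh^{(n)}$, with $D$ and the $\beta_n$ fixed. For each $\sigma$, choose a tree with leaves in $\mathcal F$ that attains the resulting supremum to within 1. We obtain a contradiction by showing that $|E\langle\sigma,h^{(n)}\rangle|\le\nu l$ for each $n\le D$.

Reveal $\sigma$ at time 0. Walk down the chosen tree from the root, moving from a node with rule $\varphi$ to its $i$th child with probability $w_i=\partial_i\varphi(0)$. On reaching a leaf, stay there until the largest depth $T$ of the chosen trees.

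Let $Y_t^{(n)}\in\mathbb R^l$ be the Taylor term of degree $n$ of the current subtree, evaluated on the sample. Let $Y_{t,i}^{(n)}$ be the corresponding term of its $i$th child, and put

$$u_{t,i}^{(n)}=Y_{t,i}^{(n)}-\sum_{i'}w_{i'}Y_{t,i'}^{(n)}.$$

Equivariance gives $\varphi(z)=w\cdot z+\psi(z-(w\cdot z)\mathbf 1)$, where $\psi$ has no constant or linear terms. Comparing terms of degree $n$, we get

$$Y_t^{(n)}=\sum_iw_iY_{t,i}^{(n)}+R_t^{(n)}.$$

Here $R_t^{(n)}$ is a polynomial in the vectors $u_{t,i}^{(m)}$ with $m<n$. It is determined by the rule, and all its monomials have at least two factors. At a leaf we set the $u$'s and $R$'s to zero.

It follows that $M_t^{(n)}=Y_t^{(n)}+\sum_{s<t}R_s^{(n)}$ is a martingale whose possible increments are the $u_{t,i}^{(n)}$. We show by induction that its terminal value is simple.

For $n=1$, the terminal value is a member of $\mathcal F$. By (2.1), it lies within Euclidean distance $\sqrt{\eta l}$ of a fixed set of at most $e^{\eta l}$ points of $[0,1]^l$. The usual bound for a maximum of Gaussians gives $W(M_T^{(1)})\le3l\sqrt\eta$.

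For $n\ge2$, the terminal value is $\sum_tR_t^{(n)}$. This is a fixed linear combination of sums of products of simple step sequences, with $a_t$ indicating which rule is used at time $t$. It is simple by Lemma 3.3 and its extension.

Finally, a standard Gaussian vector can be written as $\sigma$ times an independent vector of absolute values. Hence

$$|E\langle\sigma,h^{(n)}\rangle|=|E\langle\sigma,M_T^{(n)}\rangle|\le\sqrt{\pi/2}\,W(M_T^{(n)})\le\nu l.\qquad\square$$

## 4 Kinked Rules

A kink cannot be made harmless by making it slight, because composition amplifies it into an order statistic.

**Lemma 4.1** *If $\varphi$ is kinked, then the maximum of two inputs, their minimum, or the median of three inputs is a uniform limit of compositions of $\varphi$.*

**Proof:** For bounded $u:\mathbb R^k\to\mathbb R$ define

$$S_mu(x)=\varphi\big(u(x+e_1/m),\dots,u(x+e_k/m)\big),$$

where the $e_i$ are the coordinate vectors. This operator preserves order and is nonexpansive in the supremum norm.

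Let $u(x)=g(z\cdot x)$, where $g$ is bounded and nondecreasing with two bounded continuous derivatives. Equivariance gives, uniformly in $x$,

$$S_mu(x)=g(z\cdot x)+g'(z\cdot x)\varphi_0(z)/m+o(1/m)=g\big(z\cdot x+\varphi_0(z)/m\big)+o(1/m).$$

Iterating $m$ times, we get $S_m^mu(0)\to g(\varphi_0(z))$. Comparison with such functions gives two facts for every bounded $u$:

(a) If $u\ge a$ on $\{z\cdot x\ge b\}$ for some $b<\varphi_0(z)$, then $\liminf S_m^mu(0)\ge a$.

(b) If $u\le a$ on $\{z\cdot x\le b\}$ for some $b>\varphi_0(z)$, then $\limsup S_m^mu(0)\le a$.

We apply these to $u(x)=y_{j(x)}$, where the index $j(x)$ does not depend on $y$. Then $S_m^mu(0)$ is a composition of $\varphi$ applied to $y$. Pointwise convergence in $y$ implies uniform convergence, by the Lipschitz property.

Suppose that $\varphi_0(z)+\varphi_0(-z)\ne0$ for some $z$. Choose $b$ strictly between $\varphi_0(z)$ and $-\varphi_0(-z)$. Let $j(x)=1$ if $z\cdot x\ge b$, and $j(x)=2$ otherwise. If the sum is positive, (a) applied to $z$ and $-z$ shows that the limit is $\max(y_1,y_2)$. If it is negative, (b) shows that the limit is $\min(y_1,y_2)$.

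Otherwise $\varphi_0$ is odd and homogeneous. Being nonlinear, it is not additive, so there are $z_1+z_2+z_3=0$ with $\sum_i\varphi_0(z_i)>0$. Choose $b_i<\varphi_0(z_i)$ with $\sum_ib_i>0$. The three half-spaces $H_i=\{z_i\cdot x\ge b_i\}$ have no common point, so we can choose $j(x)$ with $x\notin H_{j(x)}$.

On $H_i$, the function $u$ uses only the two inputs other than $y_i$. By (a) for $z_i$ and (b) for $-z_i$, every limit point of $S_m^mu(0)$ lies between those two inputs. This holds for all three pairs, so the limit is the median. $\square$

**Proof of Theorem 2.1:** The upper bound in (i) follows from Theorem 2.2 with $\mathcal F_i=\{f_i\}$, after increasing $A$. For the upper bound in (ii), the 1-Lipschitz functions $[0,1]^N\to[0,1]$ have uniform covers of size $\exp(e^{O(N)})$ at each fixed radius. Empirical minimization over such a cover needs $e^{O(N)}$ examples.

For the lower bounds, suppose that the fused estimators realize all assignments of two fixed values, at least $1/4$ apart, to $m$ points. Let $P_X$ be uniform on these points, let $f$ be a random assignment, and let $l\le m/2$. At each unseen point, any estimate errs by at least $1/8$ with probability at least $1/2$, independently. So with probability at least $1/2$ its expected error is at least $1/256$, while the best fuser has error zero. Hence $l_\Phi(N,\epsilon)>m/2$.

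Taking the $f_i$ to be all Boolean functions on $\lfloor\log_2N\rfloor$ points proves the lower bound in (i).

For (ii), let $n=\lfloor(N-2)/2\rfloor$. Greedy selection and Hoeffding's inequality give a set $\mathcal C\subseteq\{0,1\}^n$ of at least $e^{n/8}$ words with pairwise Hamming distances at least $n/4$. For each $x\in\mathcal C$, take a point at which the estimators output $y^x=(x,\mathbf 1-x,0,1)$, with one more zero if $N$ is odd.

Let $h_x$ average those $n$ of the first $2n$ coordinates at which $y^x$ equals 1. Then $h_x(y^x)=1$, and $h_x(y^{x'})\le3/4$ for $x'\ne x$. The constant $3/4$ is also a convex combination of the outputs. For any $\mathcal S\subseteq\mathcal C$, the function

$$\max\big(3/4,\ \max_{x\in\mathcal S}h_x\big)$$

therefore equals 1 on $\mathcal S$ and $3/4$ on the other points.

If Lemma 4.1 supplies the maximum, these functions are realized in $\langle\Phi\rangle_N$. If it supplies the median, we use $\max(a,b)=\operatorname{med}(a,b,1)$. If it supplies the minimum, we replace all outputs $y$ by $\mathbf 1-y$. In each case we may take $m\ge e^{n/8}$. $\square$

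Strict monotonicity cannot be omitted from part (i). Let $H(y_1,y_2,y_3)$ be Huber's rule, the root $m$ of $\sum_i\max(-\tau,\min(\tau,y_i-m))=0$, with $\tau=1/10$. Near the origin it is the arithmetic mean. For $a\in[0.3,0.7]$ we have $H(a,a,1)=a+\tau/2$ and $H(a,a,0)=a-\tau/2$, so the constant inputs 0 and 1 provide shifts. For $a,b\in[0.45,0.55]$,

$$H(a+\tau,b,1)-\tau=\max\big(a,(a+b)/2\big),$$

which is a kinked rule. The construction above, scaled into this interval, shows that Huber's rule and the average require $e^{\Omega(N)}$ examples for $\epsilon<1/25600$.

## 5 Vector Space Fusers

Theorem 2.2 does not say how to search through trees of unbounded size. We show that a single class of polynomials can be used instead. Zhang, Lee and Jordan [24] used a related reduction for neural networks, with bounds that grow with the depth.

**Proposition 5.1** *For a finite set $\Phi$ of smooth rules and $0<\epsilon<1/2$, there are $D$ and $C$ with the following property. For $N\ge3$, each member of $\langle\Phi\rangle_N$ is uniformly within $\epsilon$ of a polynomial of degree at most $D$ whose coefficients have absolute sum at most $(C\ln N)^D$. If the rules are real analytic, then $D=O(\ln(1/\epsilon))$ and $C$ does not depend on $\epsilon$.*

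**Proof:** By Lemmas 3.1 and 3.2, it suffices to show for analytic rules that the coefficients of $h^{(n)}$ have absolute sum at most $(C\ln N)^n$. We repeat the argument for (3.3), with power series in place of complex numbers.

Let $p=1+1/\ln N$. For a formal series $a$ in $y_1,\dots,y_N$ without constant term, let $a^{[n]}\in\mathbb R^{N^n}$ be the symmetric coefficient tensor of its part of degree $n$. Put

$$\|a\|_*^2=9\sum_{n\ge1}n^2\|a^{[n]}\|_p^2 .$$

The $\ell_p$ norm is multiplicative on tensor products and is not increased by symmetrization. Write $n=i+(n-i)$ in the product formula, and apply Young's convolution inequality and the Cauchy–Schwarz inequality. Since $2(\sum_nn^{-2})^{1/2}<3$, this gives $\|ab\|_*\le\|a\|_*\|b\|_*$.

Suppose that $\|a_i\|_*\le r$ for $i\le k$, with $r$ small. Put $w=\nabla\varphi(0)$, $\bar a=\sum_iw_ia_i$ and $V=\sum_iw_i\|a_i-\bar a\|_*^2$. Lemma A.6, applied in each degree, gives $\|\bar a\|_*^2\le r^2-(p-1)V$.

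The difference $\varphi(a_1,\dots,a_k)-\bar a$ is a convergent power series in the $a_i-\bar a$ with no constant or linear terms. Its norm is thus at most $CV$, and

$$\|\varphi(a_1,\dots,a_k)\|_*\le r-\frac{(p-1)V}{2r}+CV\le r$$

for $r=c/\ln N$ with $c$ small.

Each leaf series $ry_j/3$ has norm $r$. By induction, $h(ry/3)$ has norm at most $r$, so the coefficient tensor of $h^{(n)}$ has $\ell_p$ norm at most $(3/r)^{n-1}$. Its $\ell_1$ norm is larger by a factor of at most $N^{n(1-1/p)}\le e^n$. $\square$

For given estimators, one can therefore compete with all trees by minimizing the empirical error over an $\ell_1$ ball of polynomials. This is a convex quadratic program in at most $(N+1)^D$ variables. At fixed precision, the standard Rademacher bound for $\ell_1$ balls [11] shows that it needs $(\ln N)^{O(1)}$ examples.

## 6 Conclusions

We studied fuser classes that have the isolation property and are closed under repeated fusion. For strictly increasing rules that are $C^2$ or piecewise linear, together with the average, the sample size at a fixed small precision is either $(\ln N)^{1+o(1)}$ or $e^{\Theta(N)}$. The case is decided by whether the rules are differentiable where all their inputs agree.

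Three questions remain open. We do not know whether the factor $(\ln\ln N)^A$ is necessary. Our proof of Theorem 2.2 gives no explicit dependence of $A$ on $\epsilon$, although Proposition 5.1 gives an explicit dependence on $\epsilon$ for analytic rules, at the cost of a higher power of $\ln N$. Finally, we have not classified the rules that are neither smooth nor kinked, such as those that are only once differentiable at the origin.

## Appendix

We state the known results used above.

**Lemma A.1** (Kantorovich duality [22]) *If $Z$ has finitely many values, there is a real function $\kappa$ on these values such that*

$$W(Z)=E\kappa(Z)+E\max_z\{\langle G,z\rangle-\kappa(z)\}.$$

**Lemma A.2** (Wang [23]) *Let $M$ be a real martingale, and let $s^2$ be the sum of the conditional variances of its increments. For $q\ge2$,*

$$(Es^q)^{1/q}\le\sqrt{q/2}\,(E|M_T|^q)^{1/q}.$$

**Lemma A.3** *Let $\xi$ be a standard Gaussian vector, and let $b$ be a random vector of any dimension. Let $O=b+sG$, with $G$ independent of $(\xi,b)$. On an extended space there is a standard Gaussian $\xi'$, independent of $O$, such that $E\|\xi-\xi'\|^2\le E\|b\|^2/s^2$.*

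Indeed, the mutual information of $\xi$ and $O$ is at most $E\|b\|^2/(2s^2)$. Talagrand's inequality [19] bounds the squared quadratic transport distance to the standard Gaussian law by twice the relative entropy. We apply it to the conditional law of $\xi$ given $O$.

**Lemma A.4** (Tropp [21]) *Let $B_j$ be fixed $l\times l$ matrices with $\|\sum_jB_jB_j^{\mathsf T}\|\le\delta$ and $\|\sum_jB_j^{\mathsf T}B_j\|\le\delta$. Then*

$$P\Big[\Big\|\sum_jG_jB_j\Big\|\ge t\Big]\le2l\,e^{-t^2/(2\delta)}.$$

**Lemma A.5** (Symmetrization, contraction and McDiarmid's inequality [11]) *If a class $\mathcal G$ of functions into $[0,1]$ satisfies $l^{-1}E\sup_{g\in\mathcal G}\langle\sigma,g\rangle\le\epsilon/16$ on every sample, then*

$$P\Big[\sup_{g\in\mathcal G}|I(g)-\hat I(g)|>\epsilon/2\Big]\le2e^{-l\epsilon^2/8}.$$

**Lemma A.6** (Ball, Carlen and Lieb [3]) *For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. Hence, for a probability vector $w$ and $\bar a=\sum_iw_ia_i$,*

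$$\sum_iw_i\|a_i\|_p^2\ge\|\bar a\|_p^2+(p-1)\sum_iw_i\|a_i-\bar a\|_p^2 .$$
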